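# Limits of Sine Transform Preconditioning for the Minimum Eigenvalue of a Symmetric Positive Definite Toeplitz Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for the preconditioned Lanczos (PL) method for the minimum eigenvalue of an $n$-by-$n$ symmetric positive definite Toeplitz matrix. They hold for every positive definite sine transform preconditioner, whether fixed or the limit of shift-dependent preconditioners. They concern exact arithmetic and the worst starting vector near the eigenvector and of the same symmetry.

For each $\delta>0$, there is a positive $C^\infty$ generating function for which the method stagnates for $(1/2-\delta)n$ steps when $n$ is large. The constant $1/2$ is optimal. For $0<16\gamma<\gamma'<1$ and all large odd $n$, there is a matrix with relative gap at least $\gamma$ on which the first $c(\gamma,\gamma')\log n$ steps do no better than the Chebyshev bound for the gap $\gamma'$. Thus, at a fixed tolerance and with unrestricted order, the best sine transform preconditioner improves the worst-case step count by a factor of at most $4+o(1)$ as $\gamma\to0$.

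**Key words.** Toeplitz matrix, sine transform, preconditioning, Lanczos method, lower bound, Green capacity

**AMS subject classifications.** 65F15, 65F08, 15B05, 30C85

## 1. Introduction

A continuous real function $f$ on $[0,\pi]$, extended to be even and $2\pi$-periodic, generates the symmetric Toeplitz matrices

$$T_n=T_n(f)=[t_{i-j}]_{i,j=1}^n,\qquad t_j=\frac1\pi\int_0^\pi f(\theta)\cos j\theta\,d\theta .$$

Their eigenvalues $\lambda_1\le\dots\le\lambda_n$ lie in $[f_{\min},f_{\max}]$. We call $(\lambda_2-\lambda_1)/(\lambda_n-\lambda_1)$ the *relative gap*.

Cybenko and Van Loan [5] computed $\lambda_1$ by an iteration whose steps cost $O(n^2)$ operations. Ng [12] proposed combining the PL method of Morgan and Scott [11] with the optimal sine transform preconditioner [4], at $O(n\log n)$ operations per step. He derived clustering and fast convergence for positive continuous $f$, assuming that the shifts stay a fixed distance below the spectrum of the unshifted preconditioner. As we note in section 2, no Rayleigh quotient satisfies this assumption for large $n$. It is therefore natural to ask what the method can guarantee when the sine transform preconditioner is chosen in the best possible way.

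For linear systems, good sine transform preconditioners are known when the generating function has zeros of finite even order [6]; see also [14]. The closest negative results concern outliers, spectral equivalence, or approximation error. Yeung and Chan [20] showed that T. Chan's circulant fails to give a proper cluster when the generating function has a jump. Serra Capizzano and Tyrtyshnikov [17] and Noutsos, Serra Capizzano, and Vassalos [13] treated entire algebras of preconditioners, but for multilevel matrices. Fasino et al. [8] obtained a negative result for algebras defined by Cauchy-like transforms. Such statements do not by themselves bound the number of steps from below, since outliers may form further clusters. Matrix-vector query bounds such as [18] do not apply either, because one product reveals a symmetric Toeplitz matrix.

The aim of this paper is to bound the number of steps for all sine transform preconditioners at once. We use the worst-case local convergence factor defined in section 2, which governs the PL method when its preconditioners have a positive definite limit. There are two main results.

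- **Dependence on the order.** For suitable positive $C^\infty$ generating functions and large $n$, the factor exceeds $1-1/n$ for $(1/2-\delta)n$ steps. It always vanishes after $n/2$ steps. If $f$ must be strictly increasing, any prescribed $o(n)$ number of steps can still be forced.
- **Dependence on the gap.** For $k$ fixed and $n$ large and odd, preconditioning gains at most what multiplying the relative gap by $16+o(1)$ would gain in the $k$-step Chebyshev bound, in the worst case. Along a subsequence of orders, a single positive continuous $f$ can force any prescribed $o(\gamma^{-1/2})$ step count, where $\gamma$ is the relative gap.

Both follow from one inequality, Theorem 3.5. Its proof starts from the principle that solutions of Lyapunov equations with low-rank right-hand sides have rapidly decaying singular values; see Penzl [15] and Beckermann and Townsend [3]. We use this principle in reverse: an inertia count that is independent of the preconditioner prevents rapid decay. The other tools are classical, namely comb maps [7], Fekete points [16], and Bernstein–Szegő polynomials [19].

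The paper is organized as follows. Section 2 defines the convergence factor and relates it to the algorithm. Section 3 proves the main inequality. We apply it to smooth generating functions in section 4 and to matrices with a prescribed gap in section 5.

## 2. Sine transform preconditioners

Let $\theta_j=j\pi/(n+1)$, and let $\psi_j$ have entries $\sqrt{2/(n+1)}\sin i\theta_j$, $1\le i\le n$. Denote by $\mathbf S_+$ the set of positive definite matrices with eigenvectors $\psi_1,\dots,\psi_n$. They commute with the tridiagonal matrix $C=T_n(\cos\theta)$, since $C\psi_j=\cos\theta_j\,\psi_j$.

The optimal sine transform approximation $P_n$ has eigenvalues $\psi_j^TT_n\psi_j$. Let $\alpha_n$ be the least of them. The analysis in [12, section 3] requires an initial shift in $[\lambda_1,\alpha_n-\delta]$, with $\delta>0$ independent of $n$. This interval is eventually empty.

**Lemma 2.1.** *For every continuous $f$, $\alpha_n-\lambda_1\to0$ as $n\to\infty$.*

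*Proof.* If $f$ is a cosine polynomial, then $T_n\psi_j-f(\theta_j)\psi_j$ has boundedly many nonzero entries, each of size $O(n^{-1/2})$. Hence $\max_j|\psi_j^TT_n\psi_j-f(\theta_j)|\to0$. Uniform approximation extends this to continuous $f$. Therefore $f_{\min}\le\lambda_1\le\alpha_n\to f_{\min}$. □

Suppose now that $\lambda_1$ is simple, with unit eigenvector $z$, and put $A=T_n-\lambda_1I$. Under reversal of its entries, $z$ is either symmetric or skew-symmetric. Let $V$ be the space of vectors with the same symmetry. It is spanned by the $\psi_j$ with $j$ of one parity. It is invariant under $\mathbf S_+$ and under all symmetric Toeplitz matrices.

For $S\in\mathbf S_+$, let $\Lambda\subset(0,\infty)$ be the set of nonzero eigenvalues of $S^{-1}A$ on $V$. The *$k$-step convergence factor* is

$$E_k(T_n,S)=\min_{\deg p\le k,\ p(0)=1}\ \max_{\mu\in\Lambda}|p(\mu)|. \tag{2.1}$$

This is the factor of conjugate gradients applied to $Ax=0$, a standard benchmark for preconditioned eigensolvers [10]. It vanishes for $k\ge(n-1)/2$. If the relative gap is at least $\gamma$, Chebyshev polynomials give

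$$E_k(T_n,I)\le\beta_k(\gamma):=\frac1{\cosh(2k\operatorname{artanh}\sqrt\gamma)}. \tag{2.2}$$

Write $\rho(x)=x^TT_nx/x^Tx$. An outer PL iteration at $x$ uses the shift $\rho=\rho(x)$ and a preconditioner $S(\rho)$. With $t$ inner steps, it returns a nonzero vector

$$y\in\operatorname{span}\{x,K_\rho x,\dots,K_\rho^tx\},\qquad K_\rho=S(\rho)^{-1}(T_n-\rho I),$$

with $\rho(y)\le\rho(x)$. We use only these properties, so the inner stopping rule is arbitrary.

**Lemma 2.2.** *Suppose that $S(\rho)\to S\in\mathbf S_+$ as $\rho\downarrow\lambda_1$, and that $E_k=E_k(T_n,S)>0$. There is $w\in V$ such that any outer iterate $x_\epsilon$ reached from $z+\epsilon w$ with at most $k$ inner steps in total satisfies*

$$\liminf_{\epsilon\to0}\frac{\rho(x_\epsilon)-\lambda_1}{\rho(z+\epsilon w)-\lambda_1}\ge E_k^2 .$$

*Proof.* Put $K=S^{-1}A$ and $V_0=\{x\in V:z^TSx=0\}$. On $V_0$, $\|x\|_A=(x^TAx)^{1/2}$ is a norm, and $K$ is self-adjoint with spectrum $\Lambda$. Greenbaum [9] showed that the min-max bound for conjugate gradients is attained. Thus there is $w\in V_0$ with $\|w\|_A=1$ and $\|p(K)w\|_A\ge E_k$ for every $p$ admitted in (2.1). This $w$ has components in at least $k+1$ eigenspaces, so $w,Kw,\dots,K^kw$ are independent.

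Take any sequence $\epsilon\to0$, and pass to a subsequence on which the lengths of the inner loops are constant. We claim that, on a further subsequence, every outer iterate can be scaled to

$$x=z+\epsilon p(K)w+o(\epsilon),$$

where $p(0)=1$ and $\deg p$ is at most the number of steps taken so far.

Suppose this holds for $x$, and let the next loop have $t$ steps. Then $\rho=\lambda_1+O(\epsilon^2)$, so $v_i=\epsilon^{-1}K_\rho^ix\to K^ip(K)w$ for $1\le i\le t$. These limits are independent vectors in $V_0$. Scale the next iterate as $y=a_0x+\sum_{i\ge1} a_iv_i$ with $\sum_{i\ge0}a_i^2=1$.

Both $\|x\|_A$ and $\|y\|_A$ are $O(\epsilon)$, the latter because $\rho(y)\le\rho$. Hence $a_i=O(\epsilon)$ for $i\ge1$. Divide by $a_0$, and pass to a subsequence on which the ratios $a_i/(\epsilon a_0)$ converge. This proves the claim.

Finally, $\rho(x)-\lambda_1=\epsilon^2(\|p(K)w\|_A^2+o(1))$, which gives the result. □

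We remark that the choice $S(\rho)=P_n-\rho I$ of [12] has a limit in $\mathbf S_+$ whenever $\alpha_n>\lambda_1$, that is, whenever that method has an admissible starting vector.

## 3. A lower bound for the convergence factor

For $0<\varphi<\pi$, let $\nu(\varphi)$ be the number of positive eigenvalues on $V$ of

$$B_\varphi=T_n\big((f-\lambda_1)(\cos\theta-\cos\varphi)\big).$$

Define

$$d(\varphi)=\frac{(n+1)\varphi}{2\pi}-\nu(\varphi).$$

This number does not involve $S$. We show that if it is large, then $\Lambda$ is spread out.

By a *Blaschke product of degree $m$* we mean a function $b(\sigma)=\prod_{i=1}^m(\sigma-\tau_i)/(\sigma+\tau_i)$ with all $\tau_i>0$. Put $\|b\|=\max_{\mu\in\Lambda}|b(\sqrt\mu)|$.

**Lemma 3.1.** *Let $\lambda_1$ be simple and $S\in\mathbf S_+$. Every Blaschke product of degree $m\le d(\varphi)-4$ satisfies $\|b\|^2>\sin\varphi/(n+1)$.*

*Proof.* Put $A_1=T_n((f-\lambda_1)\cos\theta)$. Only the first and last columns of $A_1-AC$ can be nonzero. Since $x_n=\pm x_1$ on $V$, this matrix has rank at most one on $V$.

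Let the columns of $X$ be a full set of $S$-orthonormal eigenvectors of $S^{-1}A$ in $V$ with nonzero eigenvalues. They span a hyperplane of $V$, and $AX=SX\Sigma^2$ with $\Sigma$ positive diagonal. The matrices

$$\widehat C=X^TSCX,\qquad M=\Sigma^{-1}X^TA_1X\Sigma^{-1},\qquad H=\widehat C-M$$

are symmetric, and $\widehat C\preceq I$, because $S$ and $C$ commute. From $X^T(AC-A_1)X=\Sigma(\Sigma\widehat C-M\Sigma)$ we obtain $\Sigma\widehat C-M\Sigma=uv^T$ for some vectors $u,v$. Adding the transpose gives

$$\Sigma H+H\Sigma=uv^T+vu^T. \tag{3.1}$$

Let $\nu=\nu(\varphi)$ and $r=m+\nu+3$. The hypothesis says that $\theta_{2r}\le\varphi-2\theta_1$. The first $r$ sine vectors in $V$ have indices at most $2r$, and their span meets the range of $X$ in dimension at least $r-1$. Hence

$$x^T\widehat Cx\ge\cos(\varphi-2\theta_1)\,x^Tx$$

on a subspace of dimension $m+\nu+2$. Put $y=b(\Sigma)x$. We impose three groups of homogeneous linear conditions on $x$.

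(a) The matrix $M-\cos\varphi\,I=\Sigma^{-1}X^TB_\varphi X\Sigma^{-1}$ has at most $\nu$ positive eigenvalues. Thus $\nu$ conditions ensure $x^TMx\le\cos\varphi\,x^Tx$.

(b) By (3.1), the values of the quadratic form of $H$ at $(\Sigma+\tau I)a$ and $(\Sigma-\tau I)a$ differ by $4\tau(u^Ta)(v^Ta)$. Applying the factors of $b$ one at a time, we see that $m$ conditions ensure $x^THx=y^THy$.

(c) We have $A+A_1=\frac12R^TT_{n+1}(f-\lambda_1)R$, where $R$ represents multiplication by $1+e^{\mathrm i\theta}$. The middle matrix contains $A\succeq0$ as a principal submatrix of order $n$, so it has at most one negative eigenvalue. The same is then true of $M+I$. One condition therefore ensures $y^THy\le2y^Ty$.

Some unit vector of the subspace meets all $m+\nu+1$ conditions. For this vector,

$$2\|b\|^2\ge y^THy=x^THx\ge\cos(\varphi-2\theta_1)-\cos\varphi=2\sin(\varphi-\theta_1)\sin\theta_1 .$$

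Since $\varphi\ge8\theta_1$, concavity gives $\sin(\varphi-\theta_1)>\frac12\sin\varphi$. Also $\sin\theta_1\ge2/(n+1)$. □

Next we construct a small Blaschke product from a small polynomial. On the positive axis, the Green function of $\mathbb C\setminus(-\infty,0]$ is

$$\log\left|\frac{\sqrt\mu+\sqrt{\mu'}}{\sqrt\mu-\sqrt{\mu'}}\right|.$$

Let $\Omega\subset(0,\infty)$ be a finite union of nondegenerate compact intervals. Its Green capacity $\operatorname{cap}\Omega$ is the reciprocal of the least energy, for this kernel, of a probability measure on $\Omega$. We need two standard facts.

**Lemma 3.2** (see [2], [16], and [1, Chapter 5]).

(i) *The number $2\pi\operatorname{cap}\Omega$ is the minimum of $\iint|\nabla u|^2$ over continuous Sobolev functions on the Riemann sphere that equal $1$ on $\Omega$ and $0$ on $[-\infty,0]$.*

(ii) *For $0<a<b$, $\operatorname{cap}[a,b]\le\pi^{-2}\log(16b/a)$.*

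Part (ii) follows from the bound $\log(4/r)$ for the Grötzsch modulus at $r=\sqrt{a/b}$.

**Lemma 3.3.** *Let $k\ge1$ and $0<\gamma'<1$. If $0<E_k(T_n,S)\le\beta_k(\gamma')$, then $\Lambda$ lies in a union $\Omega$ of at most $k$ intervals with*

$$\operatorname{cap}\Omega\le\pi^{-2}\log(16/\gamma').$$

*Proof.* Let $p$ attain (2.1), and put $P=p/E_k$. By the alternation theorem, $P$ takes the values $\pm1$ alternately at $k+1$ positive points. For $0<t<\pi$, the equation $P(\mu)=\cos t$ therefore has $k$ simple positive roots $x_i(t)$. Thus $\Omega=P^{-1}([-1,1])$ is a union of at most $k$ intervals in $(0,\infty)$, and it contains $\Lambda$.

Define $\zeta_0>0$ by $\cosh k\zeta_0=P(0)$. In the upper half-plane, consider the comb map

$$\zeta(\mu)=\zeta_0+\frac1{k\pi}\int_0^\pi\sum_{i=1}^k\log\Big(1-\frac{\mu}{x_i(t)}\Big)dt .$$

Recall that

$$\frac1\pi\int_0^\pi\log|y-\cos t|\,dt=\log|y+\sqrt{y^2-1}|-\log2,$$

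where the root is chosen so that $|y+\sqrt{y^2-1}|\ge1$. It follows that $k\zeta$ is a branch of $\operatorname{arccosh}P$ with positive real part. In particular, $\zeta$ extends continuously to the real axis, and $\operatorname{Re}\zeta=0$ on $\Omega$.

The integral formula gives $-\pi<\operatorname{Im}\zeta<0$ and $\operatorname{Im}\zeta'<0$. Integrating $\zeta'$ along a segment shows that no difference quotient of $\zeta$ vanishes, so $\zeta$ is injective. Consequently $F=\cosh\zeta$ maps the upper half-plane injectively into the lower half-plane, with

$$F(\Omega)\subset[-1,1],\qquad F([-\infty,0])\subset[\cosh\zeta_0,\infty].$$

Let $u$ have the least Dirichlet integral among functions equal to $1$ on $[-1,1]$ and $0$ on $[\cosh\zeta_0,\infty]$. It is symmetric about the real axis. Extend $u\circ F$ to the lower half-plane by reflection. The result is admissible for $\Omega$, and by conformal invariance its Dirichlet integral is at most that of $u$. Hence

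$$\operatorname{cap}\Omega\le\operatorname{cap}[\cosh\zeta_0-1,\cosh\zeta_0+1]\le\pi^{-2}\log\big(16\coth^2(\zeta_0/2)\big).$$

The hypothesis is equivalent to $\tanh^2(\zeta_0/2)\ge\gamma'$. □

**Lemma 3.4.** *For every integer $q\ge1$ there is $W_q$ with the following property. If $W\ge W_q$ and $\Omega$ is a union of at most $k$ intervals as above, then some Blaschke product of degree at most*

$$qk+(1+2/q)\,W\operatorname{cap}\Omega$$

*satisfies $|b(\sqrt\mu)|\le e^{-W}$ on $\Omega$.*

*Proof.* Use the variable $s=\frac12\log\mu$. The Green kernel becomes $G(s-t)$, where $G(x)=\log\coth(|x|/2)$, and $-\log|b|=\sum_iG(s-\log\tau_i)$. Define $\ell>0$ by $G(\ell)=W/q$.

We first show that, for large $W$, any intervals $I\ni s$ and $I'\ni t$ of length $\ell$ satisfy

$$\frac1{\ell^2}\int_I\int_{I'}G(x-y)\,dy\,dx\le\frac{q+2}{q+1}\min\{G(\ell),G(s-t)\}. \tag{3.2}$$

We have $|G'(x)|/G(x)\le1+1/(2x)$ for $x>0$. If $|s-t|>R\ell$ with $R>2$, the left side is therefore at most

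$$G(|s-t|-2\ell)\le e^{2\ell}\sqrt{R/(R-2)}\;G(s-t).$$

If $|s-t|\le R\ell$, the left side is at most $\ell^{-1}\int_{-\ell/2}^{\ell/2}G=\log(1/\ell)+O(1)$, while the minimum on the right is at least $\log(1/\ell)-\log R$. Choosing $R$ large and then $\ell$ small proves (3.2).

Place a zero of multiplicity $q$ in each component of $\Omega$ shorter than $\ell$. This gives the required bound on those components and uses at most $qk$ zeros.

Let $\Omega'$ be the union of the other components, and suppose it is nonempty. Put $m=\lceil(1+2/q)W\operatorname{cap}\Omega\rceil$. Choose $s_1,\dots,s_m\in\Omega'$ to minimize $\sum_{i\ne j}G(s_i-s_j)$. Each $s_i$ lies in an interval of length $\ell$ contained in $\Omega'$. The average of the uniform probability measures on these intervals has energy at least $1/\operatorname{cap}\Omega$. By (3.2),

$$\frac{m^2}{\operatorname{cap}\Omega}\le\frac{q+2}{q+1}\sum_{i=1}^m\Big(\frac Wq+\sum_{j\ne i}G(s_i-s_j)\Big).$$

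Hence $\sum_{j\ne i}G(s_i-s_j)\ge W$ for some $i$. By minimality, the same inequality holds with $s_i$ replaced by any $s\in\Omega'$. Adding zeros at the $m-1$ points $s_j$, $j\ne i$, completes the construction. □

Combining these lemmas gives the main inequality.

**Theorem 3.5.** *For every integer $q\ge1$ there is $n_q$ such that the following holds for $n\ge n_q$. Let $T_n(f)$ have a simple minimum eigenvalue, and let $k\ge1$ and $0<\gamma'<1$. If $E_k(T_n,S)\le\beta_k(\gamma')$ for some $S\in\mathbf S_+$, then for all $0<\varphi<\pi$,*

$$d(\varphi)<4+qk+\frac{1+2/q}{2\pi^2}\,\log\frac{n+1}{\sin\varphi}\,\log\frac{16}{\gamma'}. \tag{3.3}$$

*Proof.* Put $W=\frac12\log((n+1)/\sin\varphi)$, which exceeds $W_q$ for large $n$. Lemmas 3.3 and 3.4 give a Blaschke product with $\|b\|\le e^{-W}$ and degree at most $qk+(1+2/q)W\pi^{-2}\log(16/\gamma')$. If $E_k=0$, then $\Lambda$ has at most $k$ points and degree $k$ suffices. By Lemma 3.1, the degree exceeds $d(\varphi)-4$. □

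We remark that real symmetric circulants commute with $C+\frac12(e_1e_n^T+e_ne_1^T)$. Matrices diagonalized by the type II cosine transform commute with $C+\frac12(e_1e_1^T+e_ne_n^T)$. Both modified matrices have norm one, and on $V$ the correction to $Cx$ depends only on $x_1$. By interlacing, Lemma 3.1 and Theorem 3.5 hold for these positive definite preconditioners with $5$ in place of $4$. All the lower bounds below therefore hold for them too.

## 4. An application to smooth generating functions

For monotone $f$, the shift makes $f-\lambda_1$ change sign exactly once. This determines the inertia of $B_\varphi$.

**Theorem 4.1.** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Let $f$ be continuous, nondecreasing, and nonconstant on $[0,\pi]$. Then $\lambda_1$ is simple. If $0<\varphi<\pi$ and $f(\varphi)\le\lambda_1$, then*

$$E_k(T_n,S)>1-\frac1n\qquad\text{for all }S\in\mathbf S_+\text{ and }1\le k\le\frac{\varphi n}{2\pi}-2\log^2n .$$

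*Proof.* Let $\varphi_*$ be the largest point with $f(\varphi_*)=\lambda_1$. The generating function of $B_{\varphi_*}$ is nonpositive and not identically zero. Hence $B_{\varphi_*}$ is negative definite.

If $\dim\ker A\ge2$, there is a nonzero $x\in\ker A$ with $x_n=0$. Let $x'$ be its downward shift. Then $x^TA_1x=x'^TAx=0$, so $x^TB_{\varphi_*}x=0$, a contradiction. Thus $\lambda_1$ is simple.

For $\varphi\le\varphi_*$, the matrix $B_\varphi=B_{\varphi_*}-(\cos\varphi-\cos\varphi_*)A$ is also negative definite. Therefore $d(\varphi)=(n+1)\varphi/(2\pi)$.

The assertion is empty if $\varphi<1/n$. Otherwise put $\varphi'=\min\{\varphi,\pi-1/n\}$, so that $(n+1)/\sin\varphi'\le2n^2$ for large $n$. For $k\le n/2$ we have $\beta_k(n^{-4})\ge1/\cosh(2/n)\ge1-1/n$. If $E_k\le1-1/n$, then (3.3) at $\varphi'$, with $q=1$ and $\gamma'=n^{-4}$, gives

$$k>\frac{\varphi n}{2\pi}-5-\frac3{2\pi^2}\log(2n^2)\log(16n^4).$$

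Since $12/\pi^2<2$, the result follows for large $n$. □

**Corollary 4.2.**

(i) *For every $0<\delta<1/2$, there is a positive even $C^\infty$ periodic function such that, for all large $n$, $E_k(T_n,S)>1-1/n$ for all $S\in\mathbf S_+$ and $k\le(1/2-\delta)n$.*

(ii) *For every positive sequence $k_n=o(n)$, there is such a function, strictly increasing on $[0,\pi]$, for which the same conclusion holds for $k\le k_n$.*

*Proof.* For (i), take $f$ smooth, nondecreasing, and nonconstant, with $f=1$ on $[0,(1-\delta)\pi]$.

For (ii), put $\varphi_n=2\pi(k_n+2\log^2n)/n$, which tends to zero. For $i\ge0$, choose a smooth even periodic function $0\le g_i\le1$ that vanishes on $[0,2^{-i}]$ and increases strictly on $[2^{-i},\pi]$. Let $\epsilon_n>0$ be the minimum eigenvalue of $T_n(g_0)$.

Set $f=1+g_0+\sum_{i\ge1}a_ig_i$. Take the $a_i>0$ so small that the series converges in $C^\infty$, and that $a_i\le2^{-i}\epsilon_n$ for the finitely many $n$ with $\varphi_n>2^{-i}$. Then $f(\varphi_n)\le1+\epsilon_n\le\lambda_1$ for large $n$, and Theorem 4.1 applies. □

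The constant $1/2$ in (i) cannot be increased, because $E_k=0$ for $k\ge(n-1)/2$. Adding a constant to $f$ does not change $E_k$, so these matrices can have condition numbers arbitrarily close to one.

## 5. An application to matrices with a prescribed gap

The matrices of section 4 have very small relative gaps. We now make $d(\varphi)$ large while keeping the gap fixed. The inertia will be computed from the following classical formula.

**Lemma 5.1** (Bernstein and Szegő [19, Theorem 2.6]). *Let $h$ be a real polynomial of degree less than $2m$, with $h(0)>0$ and no zeros in the closed unit disk. The orthogonal polynomial of degree $m$ in $\cos\theta$ for the measure $|h(e^{\mathrm i\theta})|^{-2}d\theta$ on $[0,\pi]$ is a multiple of*

$$|h(e^{\mathrm i\theta})|\cos\big(m\theta-\arg h(e^{\mathrm i\theta})\big).$$

Here $\arg h$ is the continuous branch on the disk that vanishes on $[-1,1]$.

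Fix $\kappa>16$ and $0<\varphi<\pi$. Fix also a real polynomial $h_0$ with $h_0(0)>0$ and no zeros in the closed unit disk. For large odd $n$, put $r=1-(\log^2n)/n$ and

$$F_n(\xi)=\exp\bigg[\frac{\log\kappa}{2\pi}\Big(\varphi+2\sum_{j\ge1}\frac{\sin j\varphi}{j}\,r^j\xi^j\Big)\bigg].$$

Then $|F_n(\xi)|^2=\kappa^{\chi(r\xi)}$, where $\chi$ is the harmonic extension to the disk of the indicator of the arc $|\theta|<\varphi$. Thus $1\le|F_n|^2\le\kappa$ for $|\xi|<1/r$.

Let $h_n$ be the Taylor polynomial of $F_n$ of degree $(n-1)/2$. By Cauchy's estimate, $|h_n-F_n|\le\sqrt\kappa\,r^{n/2}/(1-r)\to0$ on the closed unit disk. Hence $h_n/F_n\to1$ uniformly there. Define

$$g_n(\theta)=|h_0h_n(e^{\mathrm i\theta})|^{-2},\qquad \tau_n=\frac1{\mathbf 1^TT_n(g_n)^{-1}\mathbf 1},\qquad f_n=g_n-\tau_n\Big(1+2\sum_{j=1}^n\cos j\theta\Big),$$

where $\mathbf 1$ is the vector of ones.

**Lemma 5.2.** *Let $16/\kappa<\gamma'<1$. There is $c>0$ such that the following statements hold for all large odd $n$.*

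(i) *The matrix $T_n(f_n)$ has the simple eigenvalue $0$, and its other eigenvalues lie in $[\min g_n,\max g_n]$.*

(ii) *We have $E_k(T_n(f_n),S)>\beta_k(\gamma')$ for all $S\in\mathbf S_+$ and $1\le k\le c\log n$.*

(iii) *Statement (ii) remains true for every continuous function whose coefficients $t_0,\dots,t_n$ are sufficiently close to those of $f_n$.*

*Proof.* We have $T_n(f_n)=T_n(g_n)-\tau_n\mathbf 1\mathbf 1^T$. This matrix annihilates the symmetric vector $T_n(g_n)^{-1}\mathbf 1$. Interlacing gives (i), and $V$ is the space of symmetric vectors. Moreover,

$$B_\varphi=\widetilde B-\tau_n(1-\cos\varphi)\mathbf 1\mathbf 1^T\preceq\widetilde B,\qquad \widetilde B=T_n\big(g_n(\cos\theta-\cos\varphi)\big).$$

Put $m=(n+1)/2$. The map $x\mapsto Q_x(\theta)=\sum_jx_j\cos(j-m)\theta$ identifies $V$ with the polynomials in $\cos\theta$ of degree less than $m$, and

$$x^T\widetilde Bx=\frac1\pi\int_0^\pi(\cos\theta-\cos\varphi)\,Q_x(\theta)^2g_n(\theta)\,d\theta .$$

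The $m$-point Gauss rule for $g_n\,d\theta$ evaluates this integral exactly and diagonalizes the form. Hence the number of nonnegative eigenvalues of $\widetilde B$ on $V$ equals the number of Gauss nodes with $\theta\le\varphi$.

Apply Lemma 5.1 to $h=h_0h_n$, and let $a=\arg h(e^{\mathrm i\varphi})$. As $\theta$ runs from $\varphi$ to $\pi$, the phase $m\theta-\arg h$ passes from $m\varphi-a$ to $m\pi$. Thus at least $m-(m\varphi-a)/\pi-1/2$ nodes lie in $(\varphi,\pi)$. It follows that $B_\varphi$ has at most $(m\varphi-a)/\pi+1/2$ nonnegative eigenvalues on $V$.

This bound, the simplicity of $\lambda_1$, and the symmetry of $z$ all persist under small changes of $t_0,\dots,t_n$. For $f_n$ and all such perturbations, therefore, $d(\varphi)\ge a/\pi-1/2$. Now

$$a=\frac{\log\kappa}\pi\sum_{j\ge1}\frac{\sin^2j\varphi}{j}r^j+O(1)=\frac{\log\kappa}{2\pi}\log\frac{|1-re^{2\mathrm i\varphi}|}{1-r}+O(1).$$

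Consequently

$$d(\varphi)\ge(1-o(1))\,\frac{\log\kappa\,\log n}{2\pi^2}.$$

Choose $q$ with $(1+2/q)\log(16/\gamma')<\log\kappa$. If $E_k\le\beta_k(\gamma')$, then (3.3) forces $k>c\log n$, with $c>0$ depending only on $\kappa$ and $\gamma'$. □

**Theorem 5.3.** *Let $0<16\gamma<\gamma'<1$. There is $c=c(\gamma,\gamma')>0$ such that, for every sufficiently large odd $n$, some symmetric positive definite Toeplitz matrix $T_n$ has relative gap at least $\gamma$ and satisfies*

$$\beta_k(\gamma')\le\inf_{S\in\mathbf S_+}E_k(T_n,S)\le E_k(T_n,I)\le\beta_k(\gamma),\qquad1\le k\le c\log n .$$

*Proof.* Take $16/\gamma'<\kappa<1/\gamma$, $h_0=1$, $\varphi=\pi/2$, and $T_n=T_n(1+f_n)$. Then $\min g_n/\max g_n\ge(1-o(1))/\kappa$, which exceeds $\gamma$ for large $n$. Apply Lemma 5.2 and (2.2). □

Fix a tolerance $0<\epsilon<1$, and consider all matrices with relative gap at least $\gamma$, of any order. As $\gamma\to0$, the worst-case number of steps needed to reach $E_k\le\epsilon$ with the best $S$ lies between

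$$\Big(\frac18-o(1)\Big)\frac{\operatorname{arccosh}(1/\epsilon)}{\sqrt\gamma}\qquad\text{and}\qquad\Big(\frac12+o(1)\Big)\frac{\operatorname{arccosh}(1/\epsilon)}{\sqrt\gamma}.$$

The upper bound requires no preconditioner.

Finally, we return to the setting of [12], where one function generates all the matrices. Let $\mathcal F$ be the set of continuous functions on $[0,\pi]$ with $f(\theta)\ge f(0)>0$. With the uniform metric, it is a Baire space.

Write $\gamma_n(f)$ for the relative gap of $T_n(f)$. It tends to zero for nonconstant $f$, by Szegő's distribution theorem. When $\lambda_1$ is simple, let $k_n(f)$ be the least $k$ for which some $S\in\mathbf S_+$ gives $E_k\le1/2$. By (2.2),

$$k_n(f)\le\gamma_n(f)^{-1/2}+1. \tag{5.1}$$

**Corollary 5.4.** *Let $\omega$ be any positive function with $\omega(\gamma)\to0$ as $\gamma\to0$. For every $f$ in a dense $G_\delta$ subset of $\mathcal F$, there are infinitely many $n$ of the form $2^i-1$ such that $\lambda_1$ is simple and*

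$$k_n(f)\ge\omega(\gamma_n(f))\,\gamma_n(f)^{-1/2}. \tag{5.2}$$

*Proof.* Let $U_N$ be the interior of the set of $f\in\mathcal F$ for which the assertion holds at some $n=2^i-1\ge N$. By Baire's theorem, it suffices to show that $U_N$ is dense.

Fix $f\in\mathcal F$ and $0<\delta<f(0)/40$, and put $g=f-f(0)$. By the Weierstrass and Fejér–Riesz theorems, we can choose $h_0$ so that $|h_0|^{-2}$ is within $\delta/2$ of $g+2\delta$. Choose $0<\varphi<\pi/2$ with $g\le\delta$ on $[0,2\varphi]$. For any fixed $\kappa$ and all large $n$, the construction above gives

$$g_n\ge\delta/\kappa,\qquad\|g_n-g\|_\infty\le4\delta,\qquad g_n\le4\delta\ \text{ on }[0,2\varphi].$$

Here we used that $|F_n(e^{\mathrm i\theta})|\to1$ uniformly on $[2\varphi,\pi]$.

By the Cauchy–Schwarz inequality, $n\tau_n\le\mathbf 1^TT_n(g_n)\mathbf 1/n$. The right side is a Fejér mean of $g_n$ at $0$, so it is at most $4\delta+o(1)$. Hence $f(0)+f_n$ is within $13\delta$ of $f$.

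Subtract from $f(0)+f_n$ a tent function of height $26\delta$ centered at $0$, and call the result $\tilde f$. If the tent is narrow enough, its slope exceeds the Lipschitz constant of $f_n$, and $\tilde f$ has its minimum at $0$. Thus $\tilde f\in\mathcal F$ and $\|\tilde f-f\|_\infty\le39\delta$. A narrow tent also changes $t_0,\dots,t_n$ as little as we wish.

Take $\kappa$ large and $\gamma'=25/\kappa$, so that $\beta_k(\gamma')\ge1/2$ for $k\le\sqrt\kappa/10$. Then take $n=2^i-1\ge N$ large enough for the preceding estimates, with $c\log n\ge\sqrt\kappa$. By Lemma 5.2, all functions sufficiently close to $\tilde f$ satisfy

$$k_n>\frac{\sqrt\kappa}{10},\qquad\gamma_n\ge\frac{\delta}{2\kappa\|f\|_\infty},\qquad\text{and hence}\qquad k_n\sqrt{\gamma_n}>\frac1{10}\sqrt{\frac{\delta}{2\|f\|_\infty}} .$$

The last bound is independent of $\kappa$, while (5.1) gives $\gamma_n\le(\sqrt\kappa/10-1)^{-2}$. For sufficiently large $\kappa$, (5.2) follows, and $\tilde f\in U_N$. □

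In summary, positivity and smoothness of the generating function do not ensure fast convergence of the PL method with any sine transform preconditioner. In the worst case, the unpreconditioned bound $n/2$ remains asymptotically exact, and the Chebyshev step count can be improved by a factor of at most $4+o(1)$.

The two bounds are attained in different regimes. The gap is very small in section 4, and the order is exponential in the number of steps in section 5. Neither bound covers preconditioners that keep changing without a positive definite limit. We do not know whether the constant $16$ in Theorem 5.3 can be replaced by $1$.

## References

[1] G. Anderson, M. Vamanamurthy, and M. Vuorinen, *Conformal Invariants, Inequalities, and Quasiconformal Maps*, Wiley, New York, 1997.

[2] T. Bagby, *The modulus of a plane condenser*, J. Math. Mech., 17 (1967), pp. 315–329.

[3] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

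[4] R. Chan, M. Ng, and C. Wong, *Sine transform based preconditioners for symmetric Toeplitz systems*, Linear Algebra Appl., 232 (1996), pp. 237–259.

[5] G. Cybenko and C. Van Loan, *Computing the minimum eigenvalue of a symmetric positive definite Toeplitz matrix*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 123–131.

[6] F. Di Benedetto, *Analysis of preconditioning techniques for ill-conditioned Toeplitz matrices*, SIAM J. Sci. Comput., 16 (1995), pp. 682–697.

[7] A. Eremenko and P. Yuditskii, *Comb functions*, Contemp. Math., 578 (2012), pp. 99–118.

[8] D. Fasino, D. Furchì, V. Loi, and S. Serra-Capizzano, *Matrix algebras with orthogonal Cauchy-like transforms and Toeplitz approximation: a negative result*, arXiv:2610.16723, 2026.

[9] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

[10] A. Knyazev, *Toward the optimal preconditioned eigensolver: Locally optimal block preconditioned conjugate gradient method*, SIAM J. Sci. Comput., 23 (2001), pp. 517–541.

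[11] R. Morgan and D. Scott, *Preconditioning the Lanczos algorithm for sparse symmetric eigenvalue problems*, SIAM J. Sci. Comput., 14 (1993), pp. 585–593.

[12] M. Ng, *Preconditioned Lanczos methods for the minimum eigenvalue of a symmetric positive definite Toeplitz matrix*, SIAM J. Sci. Comput., 21 (2000), pp. 1973–1986.

[13] D. Noutsos, S. Serra Capizzano, and P. Vassalos, *Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate*, Theoret. Comput. Sci., 315 (2004), pp. 557–579.

[14] D. Noutsos, S. Serra-Capizzano, and P. Vassalos, *Essential spectral equivalence via multiple step preconditioning and applications to ill conditioned Toeplitz matrices*, arXiv:1404.5332, 2014.

[15] T. Penzl, *Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case*, Systems Control Lett., 40 (2000), pp. 139–144.

[16] E. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

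[17] S. Serra Capizzano and E. Tyrtyshnikov, *Any circulant-like preconditioner for multilevel matrices is not superlinear*, SIAM J. Matrix Anal. Appl., 21 (1999), pp. 431–439.

[18] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proc. 50th ACM Symposium on Theory of Computing, 2018, pp. 1249–1259.

[19] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, Providence, RI, 1975.

[20] M. Yeung and R. Chan, *Circulant preconditioners for Toeplitz matrices with piecewise continuous generating functions*, Math. Comp., 61 (1993), pp. 701–718.
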